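\documentclass[aps,prx,a4paper,reprint,nofootinbib,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand*\eye{{\normalfont\openone}}
\newcommand*\E{\mathbb{E}}
\newcommand*\HS{\mathrm{HS}}
\newcommand*\cM{\mathcal{M}}
\renewcommand*\vec\boldsymbol
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\med{med}
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\norm\lVert\rVert
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Confidence regions of near-optimal local size for quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tomographic estimate is of little use without a guarantee on its error. De Gois and Kleinmann provided such guarantees for arbitrary measurement schemes, in the form of Hilbert--Schmidt spheres and ellipsoids. With $N$ samples, their sphere has a radius of order $\sigma_A/\sqrt N$, whichever state was prepared. Here we construct ellipsoids that are also valid for every state and every scheme, but whose centre can be selected from an arbitrary list of candidates. Up to logarithmic factors, the radius exceeds the true error of the centre by only $\sqrt{\kappa/N}$, where $\kappa\le\sigma_A^2$ is the value of a semidefinite program. The dual program shows that no confidence region can be substantially smaller, for any finite scheme, any full-rank state and large $N$. For Pauli-bases measurements on $q$ qubits, $\sigma_A^2=5^q$ is replaced by $3^{q/2}$. This exponent is optimal, it is attained on all efficiently preparable states by a single region, and it improves on the value $2^q$ given by recent distance estimators.
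\end{abstract}

\maketitle

\section{Introduction}

Quantum devices are characterised by measuring many copies of the states they produce. Since the data are finite, the result is uncertain, and the uncertainty is commonly reported as a confidence region. This is a set $C$, computed from the data, such that
\begin{equation}\label{eq:coverage}
  \mathbb P[\rho\in C]\ge 1-\delta\quad\text{for every state }\rho .
\end{equation}
The last three words are essential. The experimenter usually has a good model of the source, but the error bar must remain correct when the model is wrong.

Many constructions are known \cite{christandl,blume,wang,guta}; Ref.~\cite{almeida} compares several of them, and recent work covers optional stopping and correlated sources \cite{cumitini,zambrano}. Our starting point is the result of de Gois and Kleinmann \cite{gois}. For any measurement scheme, they obtain a Hilbert--Schmidt sphere around the linear-inversion estimate, with radius close to $\sigma_A\sqrt{2\log(8/\delta)/N}$. For the Pauli bases on $q$ qubits, $\sigma_A^2=5^q$. Finer tail bounds or Gaussian approximations \cite{fang,naumov} address the logarithm, but not $\sigma_A$, which reflects the actual error of linear inversion. Nor can another estimator do much better for all states at once \cite{acharya}.

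However, Eq.~\eqref{eq:coverage} does not force a region to be equally large at all states. One may pick a good centre by any method and then estimate its distance from the true state. This idea comes from nonparametric statistics \cite{li,robins} and was applied to low-rank tomography with Pauli observables in Ref.~\cite{carpentier}. It is closely related to state certification \cite{bubeck,yu,liu}. For single-qubit measurements, the best distance estimator known to us is that of Grewal \emph{et al.}~\cite{grewal}, which reaches Hilbert--Schmidt accuracy $\epsilon$ with about $2^q/\epsilon^2$ samples.

We determine, up to logarithmic factors, how small a confidence region can be at a given state, for every finite measurement scheme. The answer is governed by a semidefinite program, whose primal solutions give ellipsoids and whose dual solutions give lower bounds. We evaluate its largest value, up to a constant, for the standard schemes tabulated in Ref.~\cite{gois}. For the Pauli bases, the sample cost is $3^{q/2}/\epsilon^2$ up to a polynomial in $q$, for all $\epsilon^2\le 2^{-q}/\mathrm{poly}(q)$.

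\section{State tomography and confidence regions}

Independent copies of a $d$-dimensional state $\rho$ are measured, each with one of $m$ settings. Setting $s$ has finitely many nonzero effects $E_{a|s}$ and defines the map $M_s\colon A\mapsto(\tr(E_{a|s}A))_a$. The outcome probabilities are $\vec p_s=M_s\rho$. We assume tomographic completeness, so there are linear maps $G_s$ with $\sum_sG_sM_sA=A$ for all Hermitian $A$.

Suppose that setting $s$ is used $N_s$ times, and let $\gamma_s$ be the largest column norm of $G_s$. The region $C_A$ of Ref.~\cite{gois} is centred at $\hat\rho=\sum_sG_s\vec f_s$, where $\vec f_s$ are the observed frequencies, and its size is set by
\begin{equation}
  \sigma_A^2=\sum_s\gamma_s^2N/N_s .
\end{equation}
A second region $C_B$ uses the Euclidean distance between outcome probabilities instead of the Hilbert--Schmidt distance.

To describe our ellipsoids, we choose a positive semidefinite matrix $K_s$ for each setting and put
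\begin{equation}\label{eq:Knorm}
  \norm{\Delta}_K^2=\sum_s(M_s\Delta)^\intercal K_s(M_s\Delta).
\end{equation}
We call $K=(K_s)_s$ \emph{admissible} if $\norm\Delta_K\ge\norm\Delta_\HS$ for all traceless Hermitian $\Delta$, and \emph{exact} if equality always holds. The ellipsoid of unit-trace operators
\begin{equation}
  C_K(\tau,r)=\{\rho' : \norm{\rho'-\tau}_K\le r\}
\end{equation}
lies within the Hilbert--Schmidt sphere of radius $r$ in the first case and equals it in the second. Multiples of the identity for $K_s$ give the shape of $C_B$.

\section{Constructing the confidence regions}

The task is to estimate the sum in Eq.~\eqref{eq:Knorm} for $\Delta=\rho-\tau$. The noise in the term belonging to setting $s$ is described by
\begin{equation}
  \kappa_s=\Big[\sum_{a,b}p_{a|s}\,p_{b|s}\,(K_s)_{ab}^2\Big]^{1/2},\quad
  R_s=\max_a(K_s)_{aa}.
\end{equation}
We write $\kappa(K,\rho)=\sum_s\kappa_s$ and $R=\sum_sR_s$, and define
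\begin{equation}\label{eq:kappa}
  \kappa(\rho)=\inf\{\kappa(K,\rho): K\text{ admissible}\}.
\end{equation}
This is a semidefinite program. By the Cauchy--Schwarz inequality, $K_s=(N/N_s)G_s^\intercal G_s$ is admissible, and hence $\kappa(\rho)\le\sigma_A^2$. Table~\ref{tab:kappa} shows that the gap can be large.

\begin{table}
\begin{tabular}{lccc}\toprule
 & $m$ & $\sigma_A^2$ & $\kappa_*$\\\midrule
Pauli bases & $3^q$ & $5^q$ & $3^{q/2}$\\
Pauli observables & $d^2-1$ & $\sim d^3$ & $d$\\
mutually unbiased bases & $d+1$ & $\sim d^2$ & $\sqrt{2(d+1)}$\\
structured measurement & $1$ & $\sim d^2$ & $\sqrt{2d(d+1)}$\\\bottomrule
\end{tabular}
\caption{The constant $\sigma_A^2$ of Ref.~\cite{gois} and the constant $\kappa_*$ that replaces it. For the Pauli bases, the dimension factor in the radius drops from $d^{1.161}$ to $d^{0.396}$. A structured measurement is a single measurement formed by a complex projective 2-design.}
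\label{tab:kappa}
\end{table}

The difficulty is that we do not know how the sum is distributed over the settings. If it is spread evenly, a few settings should be measured many times. If it is concentrated, all settings must be visited. We cover both situations by sampling on several levels, each with half as many settings and twice as many repetitions as the one before. This principle is familiar from multilevel Monte Carlo \cite{giles} and precision sampling \cite{andoni}, and multiscale sampling was used for Pauli observables in Refs.~\cite{yu,grewal}. For general measurements, the noise levels $\kappa_s$ depend on the unknown state and can differ greatly, so we estimate them first and draw the settings in proportion. We also replace every term by a lower confidence bound, so that settings which carry no signal add no noise.

Let $\cM$ be a finite list of Hermitian unit-trace operators, chosen independently of the data. Put $J=\lceil\log_2m\rceil$ and $k=4J+11$, and let $T$ be the least odd integer with $T\ge2\log_2(\abs\cM/\delta)$.

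\begin{theorem}\label{thm:main}
Let $n\ge1$ be an integer and $\nu=2^Jn$. For any $K$, the procedure of Sec.~\ref{sec:usage} uses at most $2k(J+1)T\nu$ samples and returns radii $r(\tau)$ with the following property. For every state $\rho$, with probability at least $1-\delta$, all $\tau\in\cM$ satisfy
\begin{equation}\label{eq:main}
  \norm{\rho-\tau}_K\le r(\tau)\le\norm{\rho-\tau}_K+\epsilon,
\end{equation}
where
\begin{equation}\label{eq:eps}
  \epsilon=132\sqrt{\frac{2J+1}{\nu}\Big(3\kappa(K,\rho)+\frac{34R}{n}\Big)} .
\end{equation}
\end{theorem}

The proof is in App.~\ref{ap:upper}. By the first inequality, $C_K(\hat\tau,r(\hat\tau))$ is a confidence region for any rule that selects $\hat\tau\in\cM$ from the data. No relation between $\rho$ and $\cM$ is assumed. By the second inequality, the smallest of these regions has radius at most $\min_{\tau\in\cM}\norm{\rho-\tau}_K+\epsilon$.

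We collect the logarithms in
\begin{equation}
  L=\log^3(2m)\log(2\abs\cM/\delta)
\end{equation}
and write $c$ for sufficiently large universal constants. Given $N\ge cLm$ samples, the largest affordable $n$ yields
\begin{equation}\label{eq:epsN}
  \epsilon\le c\sqrt{\frac{L\,\kappa(K,\rho)}N}+c\,\frac{L\sqrt{mR}}N .
\end{equation}

\section{Usage}\label{sec:usage}

Settings with $K_s=0$ are ignored. We write $n_j=2^jn$ and $[x]_+=\max(x,0)$. The \emph{level-$j$ data} of a setting are its first $2kn_j$ outcomes, cut into $k$ pairs of blocks of length $n_j$. Each pair gives two frequency vectors $\vec f,\vec f'$, and $\med$ denotes the median over the $k$ pairs. One run consists of four steps.
\begin{enumerate}
\item Measure every setting $2kn$ times. From the level-$0$ data, compute
\begin{equation*}
  \bar\kappa_s=2\med\Big[\sum_{a,b}f_af'_b(K_s)_{ab}^2\Big]^{1/2}+\frac{17R_s}{n},
\end{equation*}
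as well as $\bar\kappa=\sum_s\bar\kappa_s$ and $w_s=\bar\kappa_s/\bar\kappa$.
\item For $j=1,\dotsc,J$, draw a list $\mathcal S_j$ of $2^{J-j}$ settings, independently and with probabilities $w_s$. Keep measuring each of them until its level-$j$ data are complete.
\item Given $\tau$, put $U=(\vec f-M_s\tau)^\intercal K_s(\vec f'-M_s\tau)$. Wherever the level-$j$ data of $s$ are complete, compute from them
\begin{equation*}
  \ell_{s,j}=\Big[\med\sqrt{[U]_+}-\sqrt{17\bar\kappa_s/n_j}\,\Big]_+ .
\end{equation*}
\item Counting settings in $\mathcal S_j$ with multiplicity, form
\begin{equation*}
  F=\sum_s\ell_{s,0}^2+\sum_{j=1}^J2^{j-J}\sum_{s\in\mathcal S_j}
  \frac{\ell_{s,j}^2-\ell_{s,j-1}^2}{w_s},
\end{equation*}
and return $\sqrt{[F]_+}+66\sqrt{(2J+1)\bar\kappa/\nu}$.
\end{enumerate}
The radius $r(\tau)$ is the median of the values returned by $T$ independent runs. The measurements take two rounds, and the same data serve for all $\tau$.

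The list $\cM$ may contain the target state, a grid over a noise model, or the output of any estimator applied to separate samples. No error analysis of that estimator is needed. If the quality of the list is in doubt, one can spend half of $N$ and half of $\delta$ on $C_A$ and report the smaller radius. The result then never exceeds $C_A$ by more than a constant factor.

The list can also be very large. Consider all $q$-qubit states prepared from $\lvert0\dotsm0\rangle$ by $g$ arbitrary two-qubit channels, with ancillas allowed. Approximating each channel within $1/(gN)$ in diamond norm gives a list with $\log\abs\cM=O(g\log(gqN))$ that comes within $1/N$ of each such state. For exact $K$, a single confidence region therefore has radius at most $\epsilon+1/N$ on all these states, and it remains valid on all others.

\section{Performance analysis}

We compare with all \emph{protocols} that measure $N$ copies with the given settings, chosen at random or adaptively, and output a region of any shape that satisfies Eq.~\eqref{eq:coverage} with $\delta\le0.1$. Diameters refer to the Hilbert--Schmidt norm, and $\lambda_{\min}$ denotes the smallest eigenvalue.

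\begin{theorem}\label{thm:opt}
Fix any tomographically complete scheme.

(i) For every protocol and every full-rank $\rho$, with probability at least $1/2$ the region has diameter at least
\begin{equation}
  \min\Bigg\{\frac12\sqrt{\frac{\kappa(\rho)}{N\log(8m)}},\ \lambda_{\min}(\rho)\Bigg\}.
\end{equation}

(ii) For every finite list $\cM$ of full-rank states, every $\delta$ and all large $N$, there is an ellipsoid satisfying Eq.~\eqref{eq:coverage} whose diameter at each $\rho\in\cM$ is at most $c\sqrt{L\kappa(\rho)/N}$ with probability at least $1-2\delta$.
\end{theorem}

The proof is in App.~\ref{ap:lower}. At a fixed confidence level, it identifies the smallest diameter attainable at a given state within a factor $O(\log^2(2m))$. For a single generalised measurement, this factor is a universal constant. For the standard schemes, one $K$ works for all states and the range of $N$ is explicit (App.~\ref{ap:examples}).

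\begin{theorem}\label{thm:examples}
Consider any scheme in Table~\ref{tab:kappa}.

(i) There is an exact $K$ with $\kappa(K,\rho)\le\kappa_*$ for all $\rho$. If $N\ge cLd\kappa_*$, then Eq.~\eqref{eq:main} holds in the Hilbert--Schmidt norm with $\epsilon\le c\sqrt{L\kappa_*/N}$.

(ii) There is a state $\rho_*$ at which every protocol with $N\ge d\kappa_*\log(2d)$ has, with probability at least $1/2$, a squared diameter of at least $\kappa_*/[24N\log(8m)]$. For the Pauli bases, this improves to $3^{q/2}/(50N)$.
\end{theorem}

In each case $d\kappa_*=O(\sigma_A^2)$. Up to the factors $L$ and $\log(2d)$, the theorem thus covers every $N$ for which $C_A$ has radius below one.

For the Pauli bases, $\rho_*$ is a mixture of three product states and can be prepared with $O(q)$ gates. Hence $3^{q/4}/\sqrt N$ is the optimal radius on efficiently preparable states, up to factors polynomial in $q$ and $\log N$. A trace-norm radius $\eta\le1$ is then certified with about $12^{q/2}/\eta^2\approx3.47^q/\eta^2$ samples. The corresponding numbers are $10^q/\eta^2$ for $C_A$ and $4^q/\eta^2$ for the methods of Refs.~\cite{yu,grewal}. The maximally mixed state is not the hardest case, since $\kappa(\eye/d)\le(5/2)^{q/2}$.

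The exponents in the other three rows have known counterparts in certification with Pauli observables \cite{yu,grewal}, random bases \cite{bubeck} and a fixed measurement \cite{liu}. The general characterisation by Eq.~\eqref{eq:kappa} and the Pauli-bases exponent are, to our knowledge, new.

There are several limitations. The gain requires a good candidate in $\cM$, as it must in view of Ref.~\cite{acharya}, and we do not claim that the best candidate can be found efficiently. If $K$ is not exact, the error of the centre enters in the larger norm $\norm\cdot_K$. The estimator of Ref.~\cite{grewal} is nonadaptive and also works for $N<3^q$, where ours does not apply. Finally, our constants were chosen to keep the proofs short. They are too large for present experiments, so the improvement concerns the scaling with the system size.

\section{Conclusions}

Confidence ellipsoids for arbitrary measurements need not inherit the error of linear inversion. They can follow the true error of any proposed centre down to the scale $\sqrt{\kappa(\rho)/N}$, and up to logarithms no valid region goes below this scale. It remains open to remove the logarithmic gap, to decide whether $3^{q/2}$ can be reached in one round of measurements, and to find the exponent when all single-qubit measurements are allowed.

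\onecolumngrid
\appendix

\section{Confidence regions from multilevel sampling}\label{ap:upper}

This appendix proves Theorem~\ref{thm:main}. Section~\ref{ap:single} treats one setting, and Sec.~\ref{ap:combine} combines the settings. We repeatedly use the following fact. If each of an odd number $k$ of independent variables lies in a given interval with probability at least $7/8$, then their median lies outside it with probability at most $2^k8^{-k/2}=2^{-k/2}$.

\subsection{A single setting}\label{ap:single}

\begin{lemma}\label{lem:root}
Let $U$ have mean $D^2$ and variance at most $2D^2b+b^2$, where $D,b\ge0$. Then $\abs{\sqrt{[U]_+}-D}\le\sqrt{17b}$ with probability at least $7/8$.
\end{lemma}
\begin{proof}
The case $b=0$ is trivial. Put $e=\sqrt{17b}>0$. If $\sqrt{[U]_+}>D+e$, then $U-D^2>2De+e^2$. If $\sqrt{[U]_+}<D-e$, then $D>e$ and $D^2-U>2De-e^2>De$. In both cases $\abs{U-D^2}>e\max(D,e)$. By Chebyshev's inequality, this has probability at most $2/17+1/17^2<1/8$.
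\end{proof}

Fix $\tau$ and write
\begin{equation}
  D_s=\norm{K_s^{1/2}M_s(\rho-\tau)}_2,\qquad D^2=\sum_sD_s^2=\norm{\rho-\tau}_K^2 .
\end{equation}

\begin{lemma}\label{lem:single}
Let $\vec f,\vec f'$ be the frequencies in two independent blocks of $n$ outcomes of setting $s$. Put $U=(\vec f-M_s\tau)^\intercal K_s(\vec f'-M_s\tau)$ and $V=\sum_{a,b}f_af'_b(K_s)_{ab}^2$. Each of the inequalities
\begin{equation}\label{eq:single}
  \abs[\big]{\sqrt{[U]_+}-D_s}\le\sqrt{\frac{17\kappa_s}n},\qquad
  \abs[\big]{\sqrt V-\kappa_s}\le\frac{\kappa_s}2+\frac{17R_s}{2n}
\end{equation}
holds with probability at least $7/8$.
\end{lemma}
\begin{proof}
Let $y$ be a random vector with covariance $\Sigma$, let $y'$ be an independent copy, and let $\bar y,\bar y'$ be independent averages of $n$ copies. For a fixed vector $z$, put $v=\E y-z$. Expanding in the centred averages shows that $\langle\bar y-z,\bar y'-z\rangle$ has mean $\norm v_2^2$ and variance
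\begin{equation}\label{eq:var}
  \frac{2v^\intercal\Sigma v}n+\frac{\tr(\Sigma^2)}{n^2}
  \le\frac{2\,\E\langle v,y\rangle^2}n+\frac{\E\langle y,y'\rangle^2}{n^2},
\end{equation}
where the inequality follows from $0\preccurlyeq\Sigma\preccurlyeq\E\,yy^\intercal$.

Let $x$ be column $a$ of $K_s^{1/2}$, with $a$ drawn from $\vec p_s$, and put $\Gamma=\E\,xx^\intercal$. Then $\norm x_2^2\le R_s$ and $\E\langle x,x'\rangle^2=\norm\Gamma_\HS^2=\kappa_s^2$. In particular, $\Gamma\preccurlyeq\kappa_s\eye$.

For $U$, take $y=x$ and $z=K_s^{1/2}M_s\tau$. The mean is $D_s^2$, and the variance is at most $2D_s^2\kappa_s/n+\kappa_s^2/n^2$. Lemma~\ref{lem:root} with $b=\kappa_s/n$ gives the first claim.

For $V$, take $y=xx^\intercal$ and $z=0$, so that $v=\Gamma$ and the mean is $\kappa_s^2$. Here
\begin{equation}
  \E(x^\intercal\Gamma x)^2\le R_s\kappa_s\,\E\,x^\intercal\Gamma x=R_s\kappa_s^3,
  \qquad \E\langle x,x'\rangle^4\le R_s^2\kappa_s^2 .
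\end{equation}
Lemma~\ref{lem:root} with $b=R_s\kappa_s/n$ bounds the error by $\sqrt{17R_s\kappa_s/n}\le\kappa_s/2+17R_s/(2n)$.
\end{proof}

\subsection{Combining the settings}\label{ap:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step 1 uses at most $2knm\le2k\nu$ samples, and each level of Step 2 uses at most $2^{J-j}\cdot2kn_j=2k\nu$. This gives the stated total.

Fix $\tau$ and consider one run. As the copies are independent, we may imagine that a sequence of $2k\nu$ outcomes is generated in advance for every setting, and that the experiment reveals initial segments of these sequences. Then $\ell_{s,j}$ is defined for all $s$ and $j$, whether or not it is observed.

Let $\mathcal G$ be the event that, for all $s$, the median in Step 1 obeys the second bound in Eq.~\eqref{eq:single}, and the medians in Step 3 obey the first bound, with $n_j$ in place of $n$, for all $j=0,\dotsc,J$. This event depends only on the sequences. It fails with probability at most
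\begin{equation}
  m(J+2)2^{-k/2}\le2^{2J+1-k/2}\le\tfrac1{16}.
\end{equation}
On $\mathcal G$, with $e_{s,j}=\sqrt{17\bar\kappa_s/n_j}$, we have
\begin{equation}\label{eq:good}
  \kappa_s\le\bar\kappa_s\le3\kappa_s+\frac{34R_s}n,\qquad
  [D_s-2e_{s,j}]_+\le\ell_{s,j}\le D_s .
\end{equation}

Now condition on sequences in $\mathcal G$. All $\ell_{s,j}$ and $w_s$ are then fixed, and only the independent draws in Step 2 are random. Put $\beta^2=17\bar\kappa/\nu=\sum_se_{s,J}^2$. The mean of $F$ telescopes to $\sum_s\ell_{s,J}^2$. By Eq.~\eqref{eq:good} and the Cauchy--Schwarz inequality,
\begin{equation}
  0\le D^2-\E F\le\sum_s4D_se_{s,J}\le4D\beta .
\end{equation}
Both $\ell_{s,j}$ and $\ell_{s,j-1}$ are nonnegative and lie between $D_s-2e_{s,j-1}$ and $D_s$. Hence $\abs{\ell_{s,j}^2-\ell_{s,j-1}^2}\le4D_se_{s,j-1}$, and level $j$ contributes to the variance of $F$ at most
\begin{equation}
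  2^{j-J}\sum_s\frac{16D_s^2e_{s,j-1}^2}{w_s}
  =16D^2\,\frac{17\bar\kappa}{2^{J-j}n_{j-1}}=32D^2\beta^2 .
\end{equation}
Altogether, $\E(F-D^2)^2\le16(2J+1)D^2\beta^2$. If $D>0$, we use $\abs{\sqrt{[F]_+}-D}\le\abs{F-D^2}/D$. If $D=0$, all $\ell_{s,j}$ vanish and $F=0$. In either case
\begin{equation}
  \E\big(\sqrt{[F]_+}-D\big)^2\le16(2J+1)\beta^2 .
\end{equation}
By Markov's inequality, except with conditional probability $1/16$,
\begin{equation}
  \abs[\big]{\sqrt{[F]_+}-D}\le16\sqrt{2J+1}\,\beta\le66\sqrt{(2J+1)\bar\kappa/\nu}.
\end{equation}
On $\mathcal G$ we also have $\bar\kappa\le3\kappa(K,\rho)+34R/n$. One run therefore returns a value in $[D,D+\epsilon]$ with probability at least $7/8$. The median of $T$ runs fails with probability at most $2^{-T/2}\le\delta/\abs\cM$, and a union bound over $\cM$ completes the proof.
\end{proof}

\section{Optimality for general measurement schemes}\label{ap:lower}

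We first derive the dual of Eq.~\eqref{eq:kappa}. We then turn its feasible points into alternatives that cannot be distinguished from $\rho$, and deduce Theorem~\ref{thm:opt}. Throughout, $\rho$ has full rank, so all $p_{a|s}$ are positive.

\subsection{The dual program}

Let $\mathcal H_0$ be the space of traceless Hermitian operators with the Hilbert--Schmidt inner product. Put $P_s=\diag(\vec p_s)$, and let $W_s$ be the restriction of $P_s^{-1/2}M_s$ to $\mathcal H_0$. Thus $W_s^\intercal W_s$ is the Fisher information of setting $s$. We call a positive semidefinite map $\Pi$ on $\mathcal H_0$ \emph{feasible} if
\begin{equation}\label{eq:dual}
  \norm{A_s}_\HS\le1\quad\text{for all }s,\qquad\text{where}\quad A_s=\Pi^{1/2}W_s^\intercal W_s\Pi^{1/2}.
\end{equation}

\begin{lemma}\label{lem:dual}
The infimum in Eq.~\eqref{eq:kappa} is attained, and $\kappa(\rho)=\max\{\tr\Pi:\Pi\text{ feasible}\}$.
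\end{lemma}
\begin{proof}
With $H_s=P_s^{1/2}K_sP_s^{1/2}$, Eq.~\eqref{eq:kappa} minimises $\sum_s\norm{H_s}_\HS$ over $H_s\succcurlyeq0$, subject to $\sum_sW_s^\intercal H_sW_s\succcurlyeq\eye$. The sublevel sets are compact. By tomographic completeness, large multiples of the identity are strictly feasible. Slater's condition thus gives strong duality and attainment of the dual optimum. For a multiplier $\Pi\succcurlyeq0$, the Lagrangian is
\begin{equation}
  \tr\Pi+\sum_s\big[\norm{H_s}_\HS-\tr(H_sW_s\Pi W_s^\intercal)\big].
\end{equation}
Since $W_s\Pi W_s^\intercal\succcurlyeq0$, the infimum over $H_s\succcurlyeq0$ equals $\tr\Pi$ if all $\norm{W_s\Pi W_s^\intercal}_\HS\le1$, and $-\infty$ otherwise. Finally, $\norm{W_s\Pi W_s^\intercal}_\HS=\norm{A_s}_\HS$.
\end{proof}

\subsection{Indistinguishable alternatives}

We use the second-moment method of Ingster \cite{ingster}, see also Refs.~\cite{bubeck,liu}, and the standard reduction from confidence regions to testing \cite{robins}. Let $\Pi\ne0$ be feasible, with eigenvalues $\mu_i$ and orthonormal eigenvectors $B_i\in\mathcal H_0$. For independent uniform signs $\xi_i$ and a number $\epsilon>0$, define
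\begin{equation}\label{eq:prior}
  \Delta=\frac{\epsilon}{\sqrt{\tr\Pi}}\sum_i\xi_i\sqrt{\mu_i}\,B_i,\qquad\text{so that}\quad\norm\Delta_\HS=\epsilon .
\end{equation}

\begin{lemma}\label{lem:test}
Let $m'\le m$ be the number of distinct maps $A_s$. Suppose that $\epsilon^2\le\tr\Pi/[4N\log(8m')]$ and that $\rho+\Delta\succcurlyeq0$ with probability at least $1/2$. Then, at the true state $\rho$, the region of any protocol has diameter at least $\epsilon$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the set of values of $\Delta$ for which $\rho+\Delta$ is a state. Let $\mathbb P_0$ be the distribution of the full record of the experiment under $\rho$. Let $\mathbb P_1$ be the mixture of the corresponding distributions under $\rho+\Delta$, with $\Delta$ conditioned on $\mathcal D$.

If copy $t$ is measured with setting $s_t$ and gives outcome $a_t$, the likelihood ratio of $\rho+\Delta$ to $\rho$ is
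$\mathcal L_\Delta=\prod_{t=1}^N[1+(M_{s_t}\Delta)_{a_t}/p_{a_t|s_t}]$.
The rule for choosing the settings cancels in this ratio. Given the past and $s_t=s$, the $t$th factor of $\mathcal L_\Delta\mathcal L_{\Delta'}$ is nonnegative and has $\mathbb P_0$-mean
\begin{equation}
  1+\langle W_s\Delta,W_s\Delta'\rangle=1+\theta\,\xi^\intercal A_s\xi'\le e^{\theta\zeta},
  \qquad\theta=\frac{\epsilon^2}{\tr\Pi},\quad\zeta=\max_s\xi^\intercal A_s\xi',
\end{equation}
where $A_s$ is written in the basis $(B_i)$. Iterating over $t$ and averaging over independent $\Delta,\Delta'$ gives
\begin{equation}\label{eq:chi}
  1+\chi^2(\mathbb P_1\Vert\mathbb P_0)\le\E\big[e^{N\theta\zeta}\,\big|\,\Delta,\Delta'\in\mathcal D\big].
\end{equation}

Let $u=\sqrt3/2$, and let $g$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$ twice,
\begin{equation}
  \E e^{u\xi^\intercal A_s\xi'}\le\E e^{ug^\intercal A_s\xi'}\le\E e^{u^2\norm{A_sg}_2^2/2}
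  =\det(\eye-u^2A_s^2)^{-1/2}\le(1-u^2)^{-1/2}=2 .
\end{equation}
Hence $\E e^{u\zeta}\le2m'$, and the conditional expectation of $e^{u\zeta}$ is at most $8m'$. Since $N\theta\le1/[4\log(8m')]\le u$, Jensen's inequality bounds the right-hand side of Eq.~\eqref{eq:chi} by $(8m')^{N\theta/u}\le e^{1/(4u)}<1.36$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is therefore below $\frac12\sqrt{0.36}=0.3$.

By Eq.~\eqref{eq:coverage}, the region meets the finite set $\rho+\mathcal D$ with $\mathbb P_1$-probability at least $0.9$, and so with $\mathbb P_0$-probability at least $0.6$. It contains $\rho$ with $\mathbb P_0$-probability at least $0.9$. With probability at least $1/2$ both happen, and the diameter is then at least $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

For part (i), apply Lemma~\ref{lem:test} to an optimal $\Pi$ from Lemma~\ref{lem:dual}. If $\epsilon\le\lambda_{\min}(\rho)$, then $\rho+\Delta\succcurlyeq0$ for all signs.

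For part (ii), spread half of the samples evenly over the settings and compute a consistent unit-trace estimate $\tilde\rho$. If $\tilde\rho$ is positive definite, let $K$ attain $\kappa(\tilde\rho)$. Otherwise take any admissible $K$. Apply Theorem~\ref{thm:main} to the other half and report the region with the smallest $r(\tau)$. Conditionally on the first half, Eq.~\eqref{eq:coverage} holds for every state.

Let $\rho\in\cM$. For large $N$, we have $\frac12\rho\preccurlyeq\tilde\rho\preccurlyeq\frac32\rho$ with probability at least $1-\delta$. Each $\kappa_s$ is increasing and homogeneous of degree one in $\vec p_s$, so on this event
\begin{equation}
  \kappa(K,\rho)\le2\kappa(K,\tilde\rho)=2\kappa(\tilde\rho)\le3\kappa(\rho).
\end{equation}
Moreover, $\kappa_s\ge p_{a|s}(K_s)_{aa}$ implies $R\le3\kappa(\rho)/\min_{a,s}p_{a|s}$. For large $N$, the first term of Eq.~\eqref{eq:epsN} thus dominates. Except with a further probability $\delta$, the reported radius is at most $r(\rho)\le\epsilon$. As $K$ is admissible, the diameter is at most $2\epsilon$.\qed

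\section{Construction for specific measurement schemes}\label{ap:examples}

For each scheme in Table~\ref{tab:kappa} we provide two objects.
\begin{enumerate}
\item[(a)] An exact $K$ with $\kappa(K,\rho)\le\kappa_*$ for all $\rho$, and with $mR\le d\kappa_*^2$.
\item[(b)] A full-rank state $\rho_*$ and a feasible $\Pi$ with $\tr\Pi\ge\kappa_*/6$, such that $\rho_*+\Delta\succcurlyeq0$ with probability at least $1/2$ whenever $\epsilon^2\le1/[14d\log(2d)]$.
\end{enumerate}
Since also $m\le d\kappa_*$ in each row, (a) and Eq.~\eqref{eq:epsN} give Theorem~\ref{thm:examples}(i). Part (ii) follows from (b) and Lemma~\ref{lem:test} with $\epsilon^2=\kappa_*/[24N\log(8m')]$. For the Pauli bases we will find $m'=1$, and $24\log8<50$.

\subsection{Pauli-bases measurement: upper bound}

The settings are $\vec s\in\{1,2,3\}^q$, the outcomes are $\vec a\in\{\pm1\}^q$, and the effects are $\bigotimes_i\frac12(\eye+a_i\sigma_{s_i})$. We take
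\begin{equation}
  (K_{\vec s})_{\vec a\vec b}=6^{-q}\prod_{i=1}^q(1+3a_ib_i),
\end{equation}
which is the usual kernel for purity estimation with randomised measurements \cite{elben}. It is positive semidefinite. For one qubit and any Hermitian $A$,
\begin{equation}
  \norm A_K^2=\frac16\sum_{s=1}^3\big[\tr(A)^2+3\tr(\sigma_sA)^2\big]=\norm A_\HS^2 .
\end{equation}
Thus $\sum_sM_s^\intercal K_sM_s$ is the identity map. This property passes to tensor products, so $K$ is exact. Also $R=3^q(2/3)^q=d$, which gives $mR=d\kappa_*^2$.

We have $(1+3ab)^2=10+6ab$ and $\sum_s\sigma_s\otimes\sigma_s=2S-\eye$, where $S$ is the swap. Writing $S_i$ for the swap of the two copies of qubit $i$,
\begin{equation}\label{eq:swap}
  \sum_{\vec s}\kappa_{\vec s}^2=\tr\Big[(\rho\otimes\rho)\bigotimes_{i=1}^q\frac{2\eye+S_i}3\Big]\le1 .
\end{equation}
The Cauchy--Schwarz inequality yields $\kappa(K,\rho)\le3^{q/2}$, which proves (a). At $\rho=\eye/d$, the trace in Eq.~\eqref{eq:swap} equals $(5/6)^q$, so $\kappa(\eye/d)\le(5/2)^{q/2}$.

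\subsection{Pauli-bases measurement: lower bound}

The idea is to work with states for which all $3^q$ settings give the same statistics, so that choosing among them is useless. Put
\begin{equation}
  \omega_t=\frac12\Big(\eye+t\,\frac{\sigma_1+\sigma_2+\sigma_3}{\sqrt3}\Big),\qquad
  \rho_*=\frac13\big(\omega_0^{\otimes q}+\omega_{2/3}^{\otimes q}+\omega_1^{\otimes q}\big),\qquad
  \Omega_{\vec a}=\bigotimes_i\omega_{\sqrt3a_i}.
\end{equation}
The $\Omega_{\vec a}$ are phase-point operators \cite{wootters}. For every $\vec s$, the vector $M_{\vec s}\Omega_{\vec a}$ is the unit vector of outcome $\vec a$. All these operators are diagonal in a common product basis, labelled by $\vec z\in\{\pm1\}^q$, and we identify diagonal operators with vectors in $\mathbb R^d$. The entries of $\Omega_{\vec a}$ are $\prod_i\frac12(1+\sqrt3a_iz_i)$.

Draw $\vec a$ from $\bar p_{\vec a}=\prod_i\frac12(1+a_i/\sqrt3)$, the outcome distribution of $\omega_1^{\otimes q}$ in any setting. Then $\E\Omega_{\vec a}=\vec e$, the unit vector at $\vec z=(1,\dotsc,1)$. For one qubit, the second moments are $\frac14(1+z+z'+3zz')$. The covariance matrix of $\Omega_{\vec a}$ is therefore
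\begin{equation}
  \Sigma=\Gamma^{\otimes q}-\vec e\vec e^\intercal,\qquad
  \Gamma=\frac12\begin{pmatrix}3&-1\\-1&1\end{pmatrix},\qquad
  \Gamma^2=\frac12\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.
\end{equation}
Let $\pi_{\vec z}$ be the entries of $\omega_{2/3}^{\otimes q}=\diag(5/6,1/6)^{\otimes q}$. The diagonal entries of $\Sigma^2$ are $3^q\pi_{\vec z}$, except that the one at $(1,\dotsc,1)$ is lower by $2(3/2)^q-1$. Hence
\begin{equation}\label{eq:Sigma}
  (\Sigma^2)_{\vec z\vec z}\le3^q\pi_{\vec z},\qquad
  \norm\Sigma_\HS^2=3^q-2(3/2)^q+1\ge3^{q-1}.
\end{equation}

As $\tr\Omega_{\vec a}=1$, the range of $\Sigma$ consists of traceless operators. We extend $\Sigma$ by zero on off-diagonal operators, regard it as a map on $\mathcal H_0$, and set
\begin{equation}
  \Pi=\frac{\Sigma^2}{3\norm\Sigma_\HS},\qquad\text{so that}\quad
  \tr\Pi=\tfrac13\norm\Sigma_\HS\ge3^{(q-3)/2}\ge\kappa_*/6 .
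\end{equation}
To check feasibility, write $\Sigma\vec u=\sum_{\vec a}x_{\vec a}\Omega_{\vec a}$ with $x_{\vec a}=\bar p_{\vec a}\langle\vec u,\Omega_{\vec a}-\vec e\rangle$. Then $M_{\vec s}\Sigma\vec u=\vec x$ for every $\vec s$. The distribution $M_{\vec s}\rho_*$ does not depend on $\vec s$ either, so $m'=1$. Its entries are at least $\bar p_{\vec a}/3$, and thus
\begin{equation}
  \norm{W_{\vec s}\Sigma\vec u}_2^2\le3\sum_{\vec a}\frac{x_{\vec a}^2}{\bar p_{\vec a}}=3\,\vec u^\intercal\Sigma\vec u .
\end{equation}
This says that $0\preccurlyeq A_{\vec s}\preccurlyeq\Sigma/\norm\Sigma_\HS$, which implies Eq.~\eqref{eq:dual}.

It remains to check positivity. The perturbation $\Delta$ in Eq.~\eqref{eq:prior} is diagonal. Its entry at $\vec z$ is a weighted sum of independent signs, with variance $\epsilon^2(\Sigma^2)_{\vec z\vec z}/\norm\Sigma_\HS^2\le3\epsilon^2\pi_{\vec z}$ by Eq.~\eqref{eq:Sigma}. The corresponding entry of $\rho_*$ is at least $\frac13(\pi_{\vec z}+1/d)\ge\frac23\sqrt{\pi_{\vec z}/d}$. Hoeffding's inequality and a union bound give
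\begin{equation}
  \mathbb P[\rho_*+\Delta\not\succcurlyeq0]\le d\exp\Big(-\frac2{27d\epsilon^2}\Big)\le\frac12
\end{equation}
for $\epsilon^2\le1/[14d\log(2d)]$. This proves (b).

\begin{remark}
In Ref.~\cite{gois}, the Pauli bases are merged into one measurement with a random setting for each copy, which leaves $\sigma_A$ unchanged. Here merging is costly. At $\eye/d$, the merged measurement has a Fisher information $\mathcal I$ with eigenvalue $2^q3^{-w}$ on Pauli operators of weight $w$. The feasible point $\Pi=\mathcal I^{-2}/\norm{\mathcal I^{-1}}_\HS$ then gives $\kappa(\eye/d)\ge2^{-q}\sqrt{28^q-1}\sim7^{q/2}$. Repeating a few randomly chosen settings many times is thus exponentially better.
\end{remark}

\subsection{Pauli observables, unbiased bases and structured measurements}

We first give the matrices required for (a).

\emph{Pauli observables.} With outcomes $a,b=\pm1$, take $(K_s)_{ab}=ab/d$. This is exact because the Pauli operators are orthogonal, and $\kappa(K,\rho)=R=(d^2-1)/d$.

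\emph{Mutually unbiased bases.} A complete set obeys $\sum_s\norm{M_sA}_2^2=\norm A_\HS^2+\tr(A)^2$. Hence $K_s=\eye$ is exact, $R=d+1$, and $\kappa(K,\rho)=\sum_s\norm{\vec p_s}_2\le\sqrt{2(d+1)}$.

\emph{Structured measurements.} Let there be $h$ outcomes, and put $\alpha=d/[h(d+1)]$. Then $\norm{MA}_2^2=\alpha[\norm A_\HS^2+\tr(A)^2]$, and the orthogonal projection $Q$ onto the range of $M$ has diagonal entries $d^2/h$ \cite{gois}. Hence $K=Q/\alpha$ is exact and $R=d(d+1)$. Using $2p_ap_b\le p_a^2+p_b^2$ and $\sum_bQ_{ab}^2=Q_{aa}$,
\begin{equation}
  \kappa(K,\rho)^2\le\frac1{\alpha^2}\sum_ap_a^2Q_{aa}\le\frac{2d^2}{h\alpha}=2d(d+1).
\end{equation}
In all three cases $mR\le d\kappa_*^2$.

For (b), take $\rho_*=\eye/d$. Each $W_s^\intercal W_s$ is then $\lambda$ times a projection of rank $t$, where $(\lambda,t)$ equals $(d,1)$, $(d,d-1)$ and $(d/(d+1),d^2-1)$, respectively. So $\Pi=\eye/(\lambda\sqrt t)$ is feasible. Its trace $(d^2-1)/(\lambda\sqrt t)$ is at least $3d/4$, $\sqrt d$ and $d$, respectively, and exceeds $\kappa_*/6$ in each case.

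For positivity we use Theorem~4.1 of Ref.~\cite{tropp}. It states that fixed Hermitian $d\times d$ matrices $X_i$ with $\sum_iX_i^2\preccurlyeq v\eye$ satisfy $\mathbb P[\lambda_{\max}(\sum_i\xi_iX_i)\ge x]\le d\,e^{-x^2/(2v)}$ for $x\ge0$. Every orthonormal basis of $\mathcal H_0$ obeys $\sum_iB_i^2=(d^2-1)\eye/d$, so the bound applies to $-\Delta$ with $v=\epsilon^2/d$. Taking $x=1/d$,
\begin{equation}
  \mathbb P[\eye/d+\Delta\not\succcurlyeq0]\le d\exp\Big(-\frac1{2d\epsilon^2}\Big)\le\frac12
\end{equation}
in the stated range of $\epsilon$. This completes the proof of Theorem~\ref{thm:examples}.\qed

\end{document}
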